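\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\RPD}{\textsf{\textbf{RPD}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vn}{\widehat{\mathcal V}_n}
\newcommand{\Mn}{\widehat M_n}
\newcommand{\Gn}{\widehat\Gamma_n}
\newcommand{\Pn}{\widehat P_n}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\newcommand{\ave}{\operatorname{ave}}

\title{Projection depth for functional data: Slow convergence of the median for rough or noisy Gaussian curves}
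\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection median of a Gaussian sample in $\R^d$ is root-$n$ consistent. We show that its functional counterpart, induced by the regularized projection depth, loses this property in standard models. We consider Gaussian data with covariance eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and a fixed regularization parameter.
(i) If $\sum_j(\lambda_j/j)^{1/3}=\infty$, the Hausdorff distance between the sample median set and the true center, multiplied by $\sqrt n$, diverges in probability. This covers Brownian motion. For $\lambda_j\asymp j^{-p}$, the median set is root-$n$ consistent if and only if $p>2$.
(ii) If a signal of finite rank $k\ge3$ is observed with white noise on at least $n^{3/2}$ grid points, every sample median has an error of exact order $n^{-4/9}$.
(iii) No rate faster than $n^{-4/9}$ is valid for all fixed Gaussian laws.
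(iv) Replacing the medians of projections by a smooth M-estimator restores the root-$n$ rate in all these models.
\end{abstract}

\noindent\textbf{Keywords:} functional data analysis; projection depth; projection median; nonstandard asymptotics

\medskip
\noindent\textbf{MSC 2020:} 62G20; 62G35; 62R10

\section{Introduction}

One of the main uses of a statistical depth is to estimate location by the deepest point. For multivariate data, the projection depth is particularly successful in this role. Its median has a high breakdown point, and at regular symmetric distributions, including the Gaussian ones, it converges at the rate $n^{-1/2}$ \citep{Zuo2003}. Robustness then costs only a constant factor in accuracy.

In an infinite-dimensional Hilbert space $\HH$, the projection depth can vanish almost everywhere \citep{CC2014a}. \citet{BNY2025} removed this degeneracy by discarding the directions in which the median absolute deviation (MAD) of the projected data is below a threshold $\beta>0$. For the resulting \emph{regularized projection depth} (\RPD), they established consistency of the sample depth, and showed that the induced median has breakdown point $1/2$ in a directional sense. They did not determine the accuracy of that median.

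One might expect the rate $n^{-1/2}$. The sample mean attains it at every Gaussian law in $\HH$, and the spatial median attains it under mild conditions \citep{CC2014b}. Our first result shows that the \RPD{} median behaves differently. Write $\Mn$ for the set of maximizers of the sample \RPD, and $b=\Phi^{-1}(3/4)$ for the MAD of the standard normal law. Consider the condition
\begin{enumerate}[label=(G)]
\item\label{G} $X$ is Gaussian in $\HH$ with mean $\mu$ and positive definite covariance operator $\Sigma$, whose eigenvalues satisfy $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots>0$, and $0<\beta<b\sqrt{\lambda_1}$.
\end{enumerate}
The number $b\sqrt{\lambda_1}$ is the largest MAD of a projection, so all nontrivial thresholds are allowed.

\begin{theorem}[Failure of root-$n$ consistency]\label{thm:rough}
Assume \ref{G} and $\sum_{j\ge1}(\lambda_j/j)^{1/3}=\infty$. Then
\[
\sqrt n\,\sup_{\theta\in\Mn}\norm{\theta-\mu}\longrightarrow\infty\quad\text{in probability}.
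\]
\end{theorem}

The series diverges for Brownian motion and the Brownian bridge in $L^2[0,1]$, where $\lambda_j\asymp j^{-2}$. Our second main result finds the exact rate in another standard model, that of finite-rank curves recorded with noise on a fine grid. The rate is $n^{-4/9}$, however small the fixed noise level is.

These conclusions do not follow from slow uniform convergence of the medians of projections. A large error in an objective function need not move its maximizer. Indeed, in the noisy model the largest error of a projected median has order $n^{-1/3}$, and the deepest point is considerably more accurate than that.

The closest related work concerns robust mean estimation in high dimensions. \citet{DL2023} give upper bounds for Stahel--Donoho type medians in $\R^d$. \citet{MZ2023} obtain dimension-free bounds for Gaussian data by smoothing the medians of projections. \citet{ACHLZ2026} show that a projection-based median-of-means estimator is suboptimal in $\ell_p$ norms with $p>2$, at a distribution that may depend on the dimension and the sample size. Our lower bounds hold in the Hilbert norm and for uncontaminated Gaussian data, and the law in Theorem~\ref{thm:rough} is fixed.

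\subsection*{Contributions and structure of the paper}

Section~\ref{sec2} recalls the sample \RPD{} median. Section~\ref{sec3} locates the threshold for root-$n$ consistency among polynomially decaying spectra, establishes the rate $n^{-4/9}$ for noisy curves, and transfers the latter lower bound to fixed laws. Section~\ref{sec4} gives a modification that recovers the rate $n^{-1/2}$. All proofs are collected in the Appendix.

\subsection*{Notations}

The Hilbert space $\HH$ is real and separable. The eigenpairs of $\Sigma$ are $(\lambda_j,\phi_j)$, and $\sigma(v)=\norm{\Sigma^{1/2}v}$. We write $\Pn$ for the empirical measure of a random sample $X_1,\dots,X_n$. The sample median and sample MAD of $\set{\inner{X_i,v}}_{i=1}^n$ are $\widehat m(v)$ and $\widehat s(v)$; for even $n$, the two middle values are averaged. Euclidean and $\ell_2$ norms are denoted by $\abs\cdot$, and $e_1,e_2,\dots$ are the coordinate vectors. Positive constants $c,C$ may change from line to line. The probability space is complete, so that the suprema below are measurable.

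\section{Regularized projection median}\label{sec2}

\begin{definition}[\citealp{BNY2025}]
For $\beta>0$, put
\[
\Vn=\set{v\in\HH:\norm v=1,\ \widehat s(v)\ge\beta},\qquad
\Gn(x)=\sup_{v\in\Vn}\frac{\abs{\inner{x,v}-\widehat m(v)}}{\widehat s(v)}.
\]
The sample \RPD{} of $x$ is $(1+\Gn(x))^{-1}$. The sample median set $\Mn$ consists of its maximizers in the closed linear span of $\Vn$.
\end{definition}

We do not assume that the maximizer is unique. The errors of the best and the worst sample median are
\[
R_n^-=\inf_{\theta\in\Mn}\norm{\theta-\mu},\qquad R_n^+=\sup_{\theta\in\Mn}\norm{\theta-\mu}.
\]
Thus $R_n^+$ is the Hausdorff distance between $\Mn$ and $\set\mu$. We call the median set \emph{root-$n$ consistent} if $R_n^+=O_\pr(n^{-1/2})$. The following preliminary bounds apply to every model in this paper.

\begin{lemma}[Basic bounds]\label{lem:basic}
Let $X$ be Gaussian with mean $\mu$ and covariance $\Sigma$, which may depend on $n$, as may $\HH$. Suppose that $\operatorname{tr}\Sigma$ is bounded and $0<\beta<\liminf_n b\sqrt{\lambda_1}$. Then:
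\begin{enumerate}[label=\upshape(B\arabic*)]
\item\label{B1} Uniformly in $\norm v\le1$, both $\widehat m(v)-\inner{\mu,v}$ and $\widehat s(v)-b\sigma(v)$ are $O_\pr(n^{-1/4})$.
\item\label{B2} With probability tending to one, $\Vn$ spans $\HH$, the set $\Mn$ is non-empty, and
\[R_n^+\le C\sup_{v\in\Vn}\abs{\widehat m(v)-\inner{\mu,v}}.\]
\end{enumerate}
\end{lemma}

\section{Rates of convergence}\label{sec3}

\subsection{Rough curves}\label{sec3.1}

The mechanism behind Theorem~\ref{thm:rough} is a loss of information. The most outlying directions for a point near $\mu$ use just enough of $\phi_1$ to meet the MAD constraint. They spend almost all of their remaining norm on high frequencies, where they can best fit the sample. Consequently, their projections are close in probability to a multiple of the first principal component score.

Near $\mu$, the sample depth therefore uses only a vanishing fraction of the curves in full. For each of the other curves, it records only between which quartiles its first score lies. This is too little to estimate $\inner{\mu,\phi_2}$ at the rate $n^{-1/2}$.

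For smoother curves this effect disappears, and Brownian motion lies exactly at the threshold.

\begin{theorem}[Threshold for root-$n$ consistency]\label{thm:threshold}
Assume \ref{G} and $\lambda_j\asymp j^{-p}$ for some $p>1$. Then $R_n^+=O_\pr(n^{-1/2})$ if and only if $p>2$.
\end{theorem}

For fractional Brownian motion with Hurst index $H$ we have $p=2H+1$ \citep{Bronski2003}, and the leading eigenvalue is simple because the covariance kernel is positive. Its median set is thus root-$n$ consistent exactly when $H>1/2$.

\subsection{Noisy curves}\label{sec3.2}

Let a Gaussian curve with values in a $k$-dimensional space of continuous functions on $[0,1]$ be recorded at $d$ equispaced points, with independent $N(0,\tau^2)$ errors. We compute the depth from the recorded vectors, using the inner product $d^{-1}\sum_{l\le d}x_ly_l$. Their covariance operator has $k$ eigenvalues that approach those of the signal as $d\to\infty$, and $d-k$ eigenvalues equal to $\tau^2/d$. If $d\ge n^{3/2}$, and the signal has rank $k\ge3$ and a simple leading eigenvalue, this is an instance of the following condition.
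\begin{enumerate}[label=(N)]
\item\label{N} $X$ is Gaussian with mean $\mu$ and covariance eigenvalues $\lambda_{1,n}\ge\lambda_{2,n}\ge\cdots\ge0$. For a fixed $k\ge3$, the first $k$ eigenvalues converge to limits $\lambda_1>\lambda_2\ge\dots\ge\lambda_k>0$. Moreover,
\[
\sum_{j>k}\lambda_{j,n}\to\tau^2\in(0,\infty),\qquad \lambda_{k+1,n}=O(n^{-3/2}),\qquad 0<\beta<b\sqrt{\lambda_1}.
\]
\end{enumerate}
The trace stays bounded under \ref{N}, so the sample mean has error $O_\pr(n^{-1/2})$.

\begin{theorem}[Exact rate under noise]\label{thm:noise}
Assume \ref{N}. For every $\varepsilon>0$ there is $K<\infty$ such that
\[
\liminf_{n\to\infty}\pr\left(K^{-1}n^{-4/9}\le R_n^-\le R_n^+\le Kn^{-4/9}\right)\ge1-\varepsilon.
\]
\end{theorem}

The lower bound concerns $R_n^-$, so no rule for choosing among the sample medians can improve the rate.

\begin{remark}
The exponent has the following informal explanation. The noise vectors are nearly orthogonal, as in \citet{HMN2005}. A direction can therefore move the projected observations individually, subject to a bound on the sum of squared displacements. Moving their median by $h$ costs about $nh^3$, which gives $h=n^{-1/3}$.

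Tilting the signal part of the direction away from $\phi_1$ by an angle $\delta$ reduces this displacement by about $h\delta^2$. It also gains a random fluctuation of size $\sqrt{\delta/n}$. This is a balance of the type studied by \citet{KP1990}, with a vanishing curvature $h$ that is created by overfitting. It gives $\delta=n^{-1/9}$. A change $x$ in location competes with these terms when $\norm x\delta\asymp h\delta^2$, that is, when $\norm x\asymp n^{-4/9}$.
\end{remark}

A polynomial loss of accuracy does not require the law to change with $n$.

\begin{theorem}[Lower bound at a fixed law]\label{thm:fixed}
Let $\dim\HH=\infty$, $\beta>0$ and $c_n\to0$. There is a Gaussian law satisfying \ref{G} for which
\[
\limsup_{n\to\infty}\pr\left(R_n^-\ge c_nn^{-4/9}\right)=1.
\]
\end{theorem}

\section{A remedy: Smooth location functionals}\label{sec4}

\citet{BNY2025} note that their construction admits other univariate location and scale functionals. It turns out that the choice of the location functional decides the rate. For $v\in\Vn$, let $\widehat\ell(v)$ be the unique solution $\ell$ of
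\[
\sum_{i=1}^n\tanh\left(\frac{\inner{X_i,v}-\ell}{\widehat s(v)}\right)=0.
\]
This is an M-estimator with a bounded score and the MAD as its preliminary scale. Its definition needs no moments.

\begin{theorem}[Recovery of the root-$n$ rate]\label{thm:remedy}
Replace $\widehat m$ by $\widehat\ell$ in the numerator of $\Gn$, leaving $\widehat s$ and $\Vn$ unchanged. Under the assumptions of Lemma~\ref{lem:basic}, and in particular under \ref{G} or \ref{N}, the resulting median set is root-$n$ consistent.
\end{theorem}

The proof is a standard contraction argument, and the benefit of smoothing is already present in \citet{MZ2023}. The preceding theorems show that the loss of accuracy without smoothing is real.

\section{Conclusion}

Regularization makes the projection depth non-degenerate, but it does not preserve the accuracy of the multivariate projection median. The \RPD{} median set is not root-$n$ consistent for Brownian motion, and in the noisy model \ref{N} its rate is exactly $n^{-4/9}$. A smooth location functional avoids both effects.

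Two questions remain open. We have not determined the exact rate for $\lambda_j\asymp j^{-p}$ with $p\le2$. Also, Theorem~\ref{thm:rough} concerns $R_n^+$, and we do not prove its analogue for $R_n^-$; the two coincide whenever the sample median is unique.

\appendix

\section{Proofs for Section 2}

By translation equivariance, we take $\mu=0$ unless stated otherwise. We use the contraction principle and the Gaussian inequalities of Sudakov, Sudakov--Fernique and Gordon from \citet{LT1991}, the concentration inequalities in \citet{BLM2013}, and the theory of Vapnik--Chervonenkis (VC) classes in \citet{VW1996}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
Let $g=n^{-1/4}$, and let $\psi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be linear in between. By symmetrization and contraction, for fixed $t_0$,
\begin{equation}\label{eq:ramp}
\E\sup_{\norm v\le1,\,\abs t\le t_0}\abs{(\Pn-P)\,\psi\left(\frac{\inner{X,v}-t}{g}\right)}\le\frac{C(\sqrt{\operatorname{tr}\Sigma}+t_0+1)}{g\sqrt n}=O(g).
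\end{equation}
Hence $\Pn(\inner{X,v}\le t)$ lies between $P(\inner{X,v}\le t-g)-O_\pr(g)$ and $P(\inner{X,v}\le t+g)+O_\pr(g)$, uniformly. Since $\sigma(v)$ is bounded, all sample quantiles of orders in $[1/8,7/8]$ are within $O_\pr(g)$ of their population values. In particular, the middle order statistics of the projections are $O_\pr(g)$, and those of their absolute deviations from $\widehat m(v)$ are $b\sigma(v)+O_\pr(g)$. This proves \ref{B1}.

With probability tending to one, $\Vn$ therefore contains all unit vectors with $\abs{\inner{v,\phi_1}}\ge c_0$, for some $c_0<1$. Their convex hull contains a ball of fixed radius around the origin. Since $\beta\le\widehat s\le C$ on $\Vn$, we obtain
\[
c\norm x\le\sup_{v\in\Vn}\abs{\inner{x,v}}/\widehat s(v)\le\Gn(x)+\Gn(0).
\]
The convex continuous function $\Gn$ is thus coercive and attains its minimum. Every minimizer has norm at most $2\Gn(0)/c$, which gives \ref{B2}.
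\end{proof}

\section{Proofs for Sections 1 and 3.1}

Write $X=\sum_j\sqrt{\lambda_j}\xi_j\phi_j$ with independent standard normal $\xi_j$. Outlyingness does not change when a direction is multiplied by a non-zero scalar. We may thus use the directions
\[
v(a)=\sum_j\lambda_j^{-1/2}a_j\phi_j,\qquad \abs a=1,\quad a_1\ge0,
\]
for which $\inner{X,v(a)}=\inner{\xi,a}$ is standard normal. Put $m_n(a)=\widehat m(v(a))$. For $j\ge2$ define
\[
r_j^{-2}=\frac{\lambda_j^{-1}-\lambda_1^{-1}}{b^2\beta^{-2}-\lambda_1^{-1}},\qquad
\abs a_*^2=\sum_{j\ge2}\frac{a_j^2}{r_j^2},\qquad
A(c)=\set{a:\abs a=1,\ a_1\ge0,\ \abs a_*\le c},
\]
and let $r_1=\max\set{1,r_2}$. The sequence $r_j$ is non-increasing, and $r_j\asymp\sqrt{\lambda_j}$. The population direction set corresponds to $A(1)$, and $v(a)$ is bounded on each $A(c)$. By \ref{B1}, for every $\kappa\in(0,1)$ the set $\widehat A$ corresponding to $\Vn$ satisfies
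\begin{equation}\label{eq:sandwich}
A(1-\kappa)\subseteq\widehat A\subseteq A(1+\kappa)\quad\text{with probability tending to one.}
\end{equation}

For a set $D$ of unit sequences, let
\[
S_n(D,t)=\sqrt n\Bigl(\sup_{a\in D}\Pn(\inner{\xi,a}\ge t)-\tfrac12\Bigr),\qquad N_n(D,t)=\E S_n(D,t).
\]
The Efron--Stein inequality gives $\operatorname{Var}S_n(D,t)\le1$. If $a_1\ge1/2$ on $D$, then
\begin{equation}\label{eq:shift}
0\le N_n(D,t)-N_n(D,t+s)\le\sqrt n\,s,\qquad s\ge0.
\end{equation}
Indeed, adding $2s$ to $\xi_1$ raises every projection by at least $s$, and changes the law of one observation by at most $s$ in total variation.

For unit vectors $u\in\R^j$, put $G_n(u)=S_n(\set u,0)$. This process converges weakly, with uniformly integrable supremum, to a centered Gaussian process $G$ with
\[
\E(G(u)-G(u'))^2=\angle(u,u')/\pi.
\]
If $w$ is supported on the coordinates after $j$ and $\abs w<1$, write $u\oplus w=(\sqrt{1-\abs w^2}\,u,w)$. The same notation is used for sets. The first lemma separates the contributions of the two parts. Its error bound does not grow with the contribution of $w$, which may diverge with $n$.

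\begin{lemma}\label{lem:split}
Fix $\gamma\in(0,1)$ and $j$ with $r_j\le1/2$. Let $U\subseteq A(3)\cap\R^j$ be non-empty. Let $T$ be a non-empty set of sequences $w$ supported after $j$, with $\abs w_*\le2$ and $\abs w\le\gamma r_j$. If $t_n\to0$, then
\[
\limsup_{n\to\infty}\Bigl|N_n(U\oplus T,t_n)-N_n(e_1\oplus T,t_n)-\E\sup_UG\Bigr|\le C\gamma^{1/3}H_j,
\]
where $H_j^2=r_j\sum_{l\le j}(1+\log(r_l/r_j))$, and $C$ depends only on $\Sigma$ and $\beta$.
\end{lemma}

\begin{proof}
Split $\xi=(\xi',\xi'')$ after coordinate $j$, and put $\vartheta=\gamma r_j$. Let $U_n\subseteq U$ be an $n^{-2}$-net of cardinality polynomial in $n$. Since $\max_i\abs{\xi_i'}\le n$ with probability $1-o(1/n)$,
\[
N_n(U_n\oplus T,t_n)\le N_n(U\oplus T,t_n)\le N_n(U_n\oplus T,t_n-1/n)+o(1).
\]
Also, $\E\sup_{U_n}G_n\to\E\sup_UG$. By \eqref{eq:shift}, it is therefore enough to prove, for every $t=t_n\to0$, that
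\[
Z(u)=S_n(u\oplus T,t)-G_n(u)-N_n(e_1\oplus T,t)
\]
satisfies $\limsup_n\E\max_{U_n}\abs Z\le C\gamma^{1/3}H_j$.

\emph{One point.} By rotation invariance, $\E Z(u)=0$. Up to an additive constant, $Z(u)$ is the supremum of the empirical process indexed by the functions
\[
\mathbf 1\set{\inner{\xi,u\oplus w}\ge t}-\mathbf 1\set{\inner{\xi',u}\ge0},\qquad w\in T,
\]
which all have the same mean. Their second moments are at most $C(\vartheta+\abs t)$, and the expected supremum is $o(\sqrt n)$ by \eqref{eq:ramp}. For large $n$, Talagrand's inequality for empirical processes gives
\begin{equation}\label{eq:onepoint}
\pr(\abs{Z(u)}>s)\le C\exp\left(-c\min\set{s^2/\vartheta,\ s\sqrt n}\right).
\end{equation}

\emph{Increments.} The inequality $\inner{\xi,u\oplus w}\ge t$ is equivalent to $\inner{\xi',u}\ge h_w$, where
\[
h_w=(t-\inner{\xi'',w})/\sqrt{1-\abs w^2}.
\]
For fixed $u,u'$, the variables $Y=\inner{\xi',u+u'}/2$ and $Y'=\inner{\xi',u-u'}/2$ are independent. The indicators for $u$ and $u'$ can differ only if $\abs{Y-h_w}\le\abs{Y'}$. We claim that
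\[
V:=\sup_{w\in T}\Pn(\abs{Y-h_w}\le\abs{Y'})\le C(\abs{u-u'}+n^{-1/4})
\]
with probability at least $1-e^{-\sqrt n}$. We may assume $\abs{u-u'}\le1$, so that $Y$ has a bounded density. Majorize the indicator by $(1-n^{1/4}(\abs{Y-h_w}-\abs{Y'})_+)_+$, whose mean is at most $C(\abs{u-u'}+n^{-1/4})$. This majorant is an $n^{1/4}$-Lipschitz function of $h_w$, and $h_w$ is an affine function of $X$ with bounded coefficients. Contraction and the bounded differences inequality prove the claim.

Now condition on all $Y_i$, $\abs{Y_i'}$ and $\xi_i''$. These determine $V$, and the signs $\epsilon_i$ of $Y_i'$ remain independent and uniform. We have $S_n(u\oplus T,t)=\Psi(\epsilon)$ and $S_n(u'\oplus T,t)=\Psi(-\epsilon)$, where $\Psi$ is a supremum of affine functions and is $\sqrt V$-Lipschitz. Both variables have the same conditional median. Apply the concentration inequality for convex Lipschitz functions of signs, and treat $G_n$ in the same way. This yields
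\begin{equation}\label{eq:increment}
\pr(\abs{Z(u)-Z(u')}>s)\le C\exp\left(-\frac{cs^2}{\abs{u-u'}+n^{-1/4}}\right)+2e^{-\sqrt n}.
\end{equation}

\emph{Chaining.} By a volume comparison, $U_n$ has a $2^{-i}\vartheta$-net whose cardinality has logarithm at most $ij+\sum_{l\le j}\log(Cr_l/\vartheta)$. Use \eqref{eq:onepoint} on the net with $i=0$, and \eqref{eq:increment} along the $O(\log n)$ further levels that lead to $U_n$. The terms $n^{-1/4}$ contribute $O(n^{-1/8}\log^{3/2}n)$ in total. The exceptional events contribute $o(1)$, because there are polynomially many and $\abs Z\le C\sqrt n$. Thus
\[
\limsup_n\E\max_{U_n}\abs Z\le C\Bigl(\vartheta\sum_{l\le j}\log(Cr_l/\vartheta)\Bigr)^{1/2}\le C\sqrt{\gamma\log(C/\gamma)}\,H_j\le C\gamma^{1/3}H_j.\qedhere
\]
\end{proof}

Let $\mathcal B$ be L\'evy's Brownian motion, the centered Gaussian process with $\mathcal B(0)=0$ and $\E(\mathcal B(z)-\mathcal B(z'))^2=\abs{z-z'}$. For a fixed $j_0\ge2$, put
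\[
L_j=\E\sup\set{\mathcal B(z):z\text{ is supported on }(j_0,j],\ \abs z_*\le1}.
\]
If the constraint is changed to $\abs z_*^2\le s$, this expectation becomes $s^{1/4}L_j$. The next computation follows the treatment of ellipsoids in \citet{Talagrand2014}.

\begin{lemma}\label{lem:levy}
If $\sum_j(\lambda_j/j)^{1/3}=\infty$, then $L_j\uparrow\infty$. Moreover, $H_j\le CL_j$ for all large $j$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
By the majorizing measure theorem \citep[Theorem~2.4.1]{Talagrand2014}, there are sets $T_l$ of at most $2^{2^l}$ points such that
\[
\sum_l2^{l/2}\operatorname{dist}(z,T_l)^{1/2}\le CL_j
\]
for every $z$ in the ellipsoid defining $L_j$. Consider the blocks $I_l=(2^{l+5},2^{l+6}]$ contained in $(j_0,j]$, and numbers $c_l\ge0$ with $\sum c_l^2=1$. On $I_l$, give $z$ the coordinates $\pm c_lr_{2^{l+6}}\abs{I_l}^{-1/2}$ with independent uniform signs. Set its other coordinates to zero. Then $\abs z_*\le1$.

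By Hoeffding's inequality, with probability at least $1-2^{2^l}e^{-\abs{I_l}/8}\ge1/2$, the signs of $z$ disagree with those of each point of $T_l$ on at least a quarter of $I_l$. In that case $\operatorname{dist}(z,T_l)\ge c_lr_{2^{l+6}}/2$. Taking expectations and choosing $c_l$ proportional to $(2^lr_{2^{l+6}})^{1/3}$, we get
\[
L_j\ge c\Bigl(\sum_l(2^lr_{2^{l+6}})^{2/3}\Bigr)^{3/4}.
\]
The sum diverges as $j\to\infty$, by Cauchy condensation.

Sudakov's inequality and a volume comparison at Euclidean scale $r_j/e$ give
\[
L_j^2\ge c\,r_j\sum_{j_0<l\le j}(1+\log(r_l/r_j)).
\]
The terms of $H_j^2$ with $l\le j_0$ tend to zero, which proves the second assertion.
\end{proof}

We can now show that directions away from $e_1$ are far from optimal on the scale $n^{-1/2}$.

\begin{lemma}\label{lem:escape}
Under the assumptions of Theorem~\ref{thm:rough}, for every $\eta>0$ there is $\kappa\in(0,1)$ such that $D=\set{a\in A(1+\kappa):\abs{a-e_1}\ge\eta}$ is empty or
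\[
\sqrt n\Bigl(\sup_{A(1-\kappa)}\abs{m_n}-\sup_D\abs{m_n}\Bigr)\to\infty\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Put $\omega=\min\set{1,\eta/(2r_2)}$, $\kappa=\omega^2/14$ and $D'=\set{a\in A(1-\kappa):a_1\ge1/2}$. Assume $D\ne\emptyset$. We first prove that
\begin{equation}\label{eq:gap}
N_n(D',t_n)-N_n(D,t_n)\to\infty\quad\text{whenever }t_n\to0.
\end{equation}
Choose $j_0$ so large that
\[
4r_{j_0}\le\eta,\qquad 8r_{j_0}^2\le\kappa,\qquad (1-9r_{j_0}^2)^{-1/4}\le1+\omega^2/16.
\]
Every $a\in D$ has $\sum_{l\ge2}a_l^2\ge\eta^2/2$ and $\sum_{l>j_0}a_l^2\le\eta^2/4$. Hence
\begin{equation}\label{eq:waste}
\sum_{2\le l\le j_0}a_l^2/r_l^2\ge\omega^2.
\end{equation}
We will move this part of the norm to higher coordinates.

\emph{Covering $D$ by product sets.} Let $\gamma\in(0,1)$, to be chosen in terms of $\omega$, and let $q=\lceil16/\gamma^2\rceil$. Take a large $j_1>j_0$, and then $j_1<\dots<j_{q+1}$ with $r_{j_{i+1}}\le\gamma r_{j_i}/4$. For $a\in D$, one of the blocks $(j_i,j_{i+1}]$ contributes at most $\gamma^2/4$ to $\abs a_*^2\le4$. Splitting $a=u\oplus w$ after $j=j_i$, we obtain $\abs w\le\gamma r_j$.

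Round $\abs w_*^2$ up to a multiple $F$ of $\kappa$. By \eqref{eq:waste} and $8r_{j_0}^2\le\kappa$,
\[
\sum_{j_0<l\le j}u_l^2/r_l^2\le s:=1+5\kappa-\omega^2-F.
\]
Thus $D$ is covered by sets $U\oplus T$, where $U$ consists of the vectors in $A(3)\cap\R^j$ that satisfy this inequality, and
\[
T=\set{w\text{ supported after }j:\abs w_*^2\le F,\ \abs w\le\gamma r_j}.
\]
We keep only the sets with $s\ge0$. Their number $Q$ does not depend on $j_1$.

\emph{Improving each product set.} Put $s'=1-2\kappa-F=s+\omega^2/2\le1$, and let
\[
U'=\set{\sqrt{1-\abs z^2}\,e_1+z: z\text{ supported on }(j_0,j],\ \abs z_*^2\le s'}.
\]
Then $U'\oplus T\subseteq D'$. Angles in $U'$ are at least $\abs{z-z'}$, so the Sudakov--Fernique inequality gives $\E\sup_{U'}G\ge\pi^{-1/2}(s')^{1/4}L_j$.

Write a point of $U$ as $u=(\sqrt{1-\abs z^2}\,y,z)$ with a unit vector $y\in\R^{j_0}$. Since $\abs z\le3r_{j_0}$,
\[
\angle(u,u')\le\angle(y,y')+(1-9r_{j_0}^2)^{-1/2}\abs{z-z'}.
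\]
Comparison with a sum of two independent processes gives
\[
\E\sup_UG\le C(j_0)+\pi^{-1/2}(1+\omega^2/16)s^{1/4}L_j.
\]
Now $(s')^{1/4}-s^{1/4}\ge\omega^2/8$. Apply Lemma~\ref{lem:split} to $U$ and $U'$ with the same $T$. The term $N_n(e_1\oplus T,t_n)$ cancels, and Lemma~\ref{lem:levy} yields
\[
\liminf_n\bigl(N_n(D',t_n)-N_n(U\oplus T,t_n)\bigr)\ge\Bigl(\frac{\omega^2}{16\sqrt\pi}-C\gamma^{1/3}\Bigr)L_j-C(j_0).
\]
Fix $\gamma$ so that the bracket is at least $\omega^2/32$. As all the variances are at most one, $N_n(D,t_n)$ exceeds the largest $N_n(U\oplus T,t_n)$ by at most $\sqrt Q$. The lower limit in \eqref{eq:gap} is therefore at least $\omega^2L_{j_1}/32-C(j_0)-\sqrt Q$. Letting $j_1\to\infty$ proves \eqref{eq:gap}.

\emph{From counts to medians.} Fix $\varepsilon\in(0,1)$, and let $t_n+1/n$ be a $(1-\varepsilon)$-quantile of $\sup_Dm_n$. By \ref{B1}, $t_n\to0$. With probability at least $\varepsilon$ we have $S_n(D,t_n)\ge0$, so Chebyshev's inequality gives $N_n(D,t_n)\ge-\varepsilon^{-1/2}$. By \eqref{eq:gap} and \eqref{eq:shift}, $N_n(D',t_n+K/\sqrt n)\to\infty$ for each fixed $K>0$. Using the variance bound again, we see that $\sup_{D'}m_n\ge t_n+K/\sqrt n$ with probability tending to one.

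Since $\varepsilon$ and $K$ are arbitrary, $\sqrt n(\sup_{D'}m_n-\sup_Dm_n)\to\infty$ in probability. The same holds for $-m_n$ by symmetry, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rough}}]
Fix $K>0$ and an integer $J\ge1$. We couple $J$ samples with covariance $\Sigma$ and means $\mu_l=3lKn^{-1/2}\phi_2$, $l=1,\dots,J$, so that their depths are likely to agree on the ball
\[
\mathbb B_n=\set{x:\norm x\le(3J+1)Kn^{-1/2}}.
\]

\emph{Censoring.} For small $\varepsilon>0$, take a compact set $\mathcal K\subset\HH$ with $\pr(X\notin\mathcal K)\le\varepsilon$ under $\mu=0$. Removing from $\R$ the open $2\varepsilon$-neighborhoods of $-b$, $0$ and $b$ leaves four intervals $I_1,\dots,I_4$. Define the cells
\[
\mathcal K_i=\set{x\in\mathcal K:\inner{x,\phi_1}/\sqrt{\lambda_1}\in I_i}.
\]
Let $\chi(x)$ be the label of the cell containing $x$, and let $\chi(x)=x$ if there is no such cell. Write $Q_l$ for the law of $\chi(X)$ under the mean $\mu_l$, where $\mu_0=0$.

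The uncensored likelihood ratio is $\exp(s\xi_2-s^2/2)$ with $s=3lK/\sqrt{n\lambda_2}$. It equals $1+s\xi_2+O(s^2)$ in $L^2$. Taking conditional expectations shows that $n$ times the chi-square divergence of $Q_l$ from $Q_0$ tends to $(3lK)^2\mathcal I/\lambda_2$, where
\[
\mathcal I=\E\bigl[\xi_2^2\mathbf 1\{X\notin\textstyle\bigcup_i\mathcal K_i\}\bigr]+\displaystyle\sum_{i=1}^4\frac{(\E[\xi_2\mathbf 1\set{X\in\mathcal K_i}])^2}{\pr(X\in\mathcal K_i)}.
\]
As $\varepsilon\to0$, each denominator tends to $1/4$. Since $\E[\xi_2\mathbf 1\set{\xi_1\in I_i}]=0$, it follows that $\mathcal I\to0$. Hence the upper limit of the total variation distance between $Q_l^{\otimes n}$ and $Q_0^{\otimes n}$ is arbitrarily small for small $\varepsilon$.

Couple each censored sample maximally with one sample from $Q_0^{\otimes n}$, and then draw the uncensored samples from their conditional laws. For a suitable $\varepsilon$ and all large $n$, the $J$ censored samples coincide with probability at least $1-1/J$.

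\emph{Agreement of the depths.} As $a\to e_1$ within $A(2)$, the bounded vectors $v(a)$ converge weakly to $\phi_1/\sqrt{\lambda_1}$. The corresponding functionals thus converge uniformly on $\mathcal K$. Choose $\eta>0$ such that
\[
\sup_{x\in\mathcal K}\abs{\inner{x,v(a)-v(e_1)}}\le\varepsilon\quad\text{whenever }a\in A(2),\ \abs{a-e_1}<\eta,
\]
and call these directions \emph{near}.

If two samples have the same censored version, the empirical distribution functions of their projections on a near direction agree on the open $\varepsilon$-neighborhoods of $-b$, $0$ and $b$. By the proof of \ref{B1}, these parts of the distribution function determine both $\widehat m$ and $\widehat s$, simultaneously for all near directions, with probability tending to one. On that event, the samples have the same admissible near directions and the same outlyingness in each of them.

For each sample, let $m_n$ be computed after subtracting its true mean. By \ref{B1}, uniformly in $x\in\mathbb B_n$ and $a\in A(2)$,
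\[
\frac{\abs{\inner{x,v(a)}-\widehat m(v(a))}}{\widehat s(v(a))}=\frac{\abs{m_n(a)}}b+O_\pr(n^{-1/2}).
\]
Lemma~\ref{lem:escape} and \eqref{eq:sandwich} show that, with probability tending to one, the supremum defining $\Gn(x)$ can be restricted to near directions for all $x\in\mathbb B_n$. Consequently, all $J$ functions $\Gn$ agree on $\mathbb B_n$ with probability at least $1-1/J-o(1)$.

\emph{Conclusion.} Let $E_l$ be the event that the median set of sample $l$ is non-empty and lies within distance $Kn^{-1/2}$ of $\mu_l$. By equivariance, these events have a common probability $p_n$. On $E_l$, that median set is exactly the set of minimizers of its $\Gn$ over $\mathbb B_n$. The balls around the $\mu_l$ are disjoint, so at most one $E_l$ occurs when the functions agree. Hence $Jp_n\le1+J(1/J+o(1))$. As $J$ is arbitrary, $p_n\to0$. Together with \ref{B2}, this proves the theorem.
\end{proof}

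\begin{proof}[\textbf{Proof of Theorem~\ref{thm:threshold}}]
For $p\le2$, apply Theorem~\ref{thm:rough}. Let $p>2$. By \ref{B2} and \eqref{eq:sandwich}, it suffices to show that
\begin{equation}\label{eq:smooth}
\sup_{a\in A(2),\,t\in\R}\abs{(\Pn-P)(\inner{\xi,a}\ge t)}=O_\pr(n^{-1/2}).
\end{equation}
Let $a^{(l)}$ retain the first $2^l$ coordinates of $a$. Fix $l_0$ with $\abs{a^{(l_0)}}\ge1/2$ on $A(2)$, and choose $L$ with $J=2^L\asymp\sqrt n/\log n$. The halfspaces defined by $a^{(l_0)}$ form a fixed VC class.

For $l\ge l_0$, the differences between the indicators defined by $a^{(l+1)}$ and $a^{(l)}$ have uniform entropy at most $C2^l\log(2/\varepsilon)$ and second moments at most $C2^{-lp/2}$. The local maximal inequality for such classes bounds the expected supremum of $\abs{\Pn-P}$ over them by
\[
C\bigl(l2^{l(1-p/2)}/n\bigr)^{1/2}+Cl2^l/n.
\]
The sum over $l_0\le l<L$ is $O(n^{-1/2})$.

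It remains to pass from $a^{(L)}$ to $a$. The population probabilities differ by $O(J^{-p/2})=o(n^{-1/2})$. The indicators can differ only if
\[
\abs{\inner{\xi,a^{(L)}}-t}\le n^{-1/2}\quad\text{or}\quad\abs{\inner{\xi,a-a^{(L)}}}>n^{-1/2}.
\]
By the relative VC inequality, the first event has empirical probability $O_\pr(n^{-1/2}+J\log n/n)$, uniformly. For the second, the Gaussian operator norm bound and a union bound over index sets $I$ of size $\lceil\sqrt n\rceil$ give
\[
\max_I\sup_{a\in A(2)}\sum_{i\in I}\inner{\xi_i,a-a^{(L)}}^2=O_\pr\Bigl(\sum_{j>J}\lambda_j+\lambda_J\sqrt n\log n\Bigr)=o_\pr(n^{-1/2}).
\]
With probability tending to one, the second event thus occurs for fewer than $\lceil\sqrt n\rceil$ observations, for every $a$. This proves \eqref{eq:smooth}.
\end{proof}

\section{Proofs for Section 3.2}

Assume \ref{N}. In this section, $\lambda_j$ and $\tau^2$ stand for $\lambda_{j,n}$ and $\sum_{j>k}\lambda_{j,n}$. Put
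\[
\delta=n^{-1/9},\qquad h=\delta^3=n^{-1/3},\qquad \Delta=h\delta^2=\sqrt{\delta/n}=n^{-5/9},\qquad f=(2\pi)^{-1/2}.
\]
Note that $h\delta=n^{-4/9}$, $n\Delta=\delta^{-4}$ and $hn^{-1/4}=o(\Delta)$.

\medskip\noindent\emph{Coordinates.}
Write $X_i=\sum_{j\le k}\sqrt{\lambda_j}\xi_{ij}\phi_j+Y_i$, where $\xi_i$ is standard normal in $\R^k$, and $Y_i$ is orthogonal to $\phi_1,\dots,\phi_k$. By Gordon's inequalities and Gaussian concentration, all singular values of the map $z\mapsto\sum_iz_iY_i$ on $\R^n$ are
\[
\tau+O_\pr(\sqrt{n\lambda_{k+1}})=\tau+O_\pr(n^{-1/4}).
\]
We represent a point as
\[
x=\sum_{j\le k}\sqrt{\lambda_j}\,y_j\phi_j+\sum_{i=1}^nz_iY_i+z_0\tau\nu,
\]
where $\nu$ is a unit vector orthogonal to $\phi_1,\dots,\phi_k$ and to all $Y_i$. With $z=(z_0,\dots,z_n)$, we have $\norm x\asymp\abs y+\abs z$ with probability tending to one. Put $\tilde y=(y_2,\dots,y_k)$.

For a direction $v$, let $a_j=\sqrt{\lambda_j}\inner{v,\phi_j}$ for $j\le k$, $w_i=\inner{Y_i,v}$ for $1\le i\le n$, and $w_0=\tau\inner{\nu,v}$. Then
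\[
\inner{X_i,v}=\inner{\xi_i,a}+w_i,\qquad\inner{x,v}=\inner{y,a}+\inner{z,w}.
\]
Call $v$ \emph{admissible} if $v/\norm v\in\Vn$, $\abs a=1$ and $a_1\ge0$. We parametrize
\[
a=a(u)=\bigl(\sqrt{1-\delta^2\abs u^2},\,\delta u\bigr),\qquad u=(u_2,\dots,u_k),\quad\abs u\le1/\delta.
\]
By \ref{B1}, with probability tending to one every element of $\Vn$ has an admissible multiple. Admissible directions have bounded norms and satisfy $\widehat s(v)=b+O_\pr(n^{-1/4})$. The constraint $\widehat s(v)\ge\beta\norm v$ implies
\begin{equation}\label{eq:budget}
\abs w^2\le\rho(u)+O_\pr(n^{-1/4}),\qquad \rho(u)=\rho_0-\tau^2\delta^2\sum_{j=2}^k(\lambda_j^{-1}-\lambda_1^{-1})u_j^2,
\end{equation}
where $\rho_0=\tau^2(b^2\beta^{-2}-\lambda_1^{-1})$. Conversely, there is a margin of order $O_\pr(n^{-1/4})$ such that every pair $(u,w)$ with $\abs w^2$ below $\rho(u)$ by that margin comes from an admissible direction.

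Let $W_\pm(x)$ be the supremum of $\pm(\widehat m(v)-\inner{x,v})$ over admissible $v$, and let $W=\max\set{W_+,W_-}$. Uniformly in $x$,
\begin{equation}\label{eq:GW}
b\,\Gn(x)=(1+O_\pr(n^{-1/4}))\,W(x).
\end{equation}
Define
\[
\kappa=(3\rho_0/f)^{1/3},\qquad q_n(u)=\frac{\kappa\tau^2}{3\rho_0}\sum_{j=2}^k(\lambda_j^{-1}-\lambda_1^{-1})u_j^2.
\]
The numbers $\kappa$ have a positive limit, and $q_n$ converges to a positive definite quadratic form $q$. The tangent to the concave function $\rho\mapsto h(3\rho/f)^{1/3}$ at $\rho_0$ takes the value $\kappa h-\Delta q_n(u)$ at $\rho(u)$.

\medskip\noindent\emph{The signal.}
Let $\zeta_i(u)=\inner{\xi_i,a(u)}$, let $m_n(u)$ be the median of these $n$ numbers, and put $B_n(u)=(m_n(u)-m_n(0))/\Delta$.

\begin{lemma}\label{lem:signal}
We have $\sup_u\abs{m_n(u)}=O_\pr(n^{-1/2})$. For every fixed $C$, uniformly in $u$ and $\abs t\le Ch$,
\begin{equation}\label{eq:count}
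\#\set{i:\zeta_i(u)\ge m_n(u)+t}=n/2-nft+o_\pr(n\Delta).
\end{equation}
The process $B_n$ converges weakly, uniformly on compact sets, to $B=\sqrt2\,\mathcal B$ on $\R^{k-1}$. Moreover, $\sup_u(\abs{B_n(u)}-c\abs u^2)=O_\pr(1)$ for every $c>0$.
\end{lemma}

\begin{proof}
The first assertion follows from the VC property of halfspaces in $\R^k$. By the relative VC inequality, a slab $\set{\inner{\xi,a}\in I}$ with $I\subseteq[-Ch,Ch]$ has empirical probability $f\abs I+O_\pr(\sqrt{h\log n/n})$, uniformly. The error is $o_\pr(\Delta)$, which gives \eqref{eq:count}. Taking $t=-m_n(u)$ there yields, uniformly,
\[
B_n(u)=(f\Delta)^{-1}\,\Pn\bigl(\mathbf 1\set{\inner{\xi,a(u)}\ge0}-\mathbf 1\set{\inner{\xi,e_1}\ge0}\bigr)+o_\pr(1).
\]
For $\abs u\le R$, these differences have mean zero and form a VC class whose envelope has second moment at most $C\delta R$. The leading term therefore has expected absolute supremum at most $C\sqrt R$ on that set. Summing Markov's inequality over dyadic $R$ proves the last assertion.

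The increments of the leading term have limiting variance $\abs{u-u'}/(\pi f^2)=2\abs{u-u'}$. Weak convergence follows from the central limit theorem for VC classes changing with $n$ \citep[Theorem~2.11.22]{VW1996}. Its Lindeberg condition holds because $n\delta\to\infty$.
\end{proof}

For $p\in\R^{k-1}$, define
\[
F_n(p)=\frac12\sum_\pm\sup_u\bigl\{\pm(B_n(u)-\inner{p,u})-q_n(u)\bigr\},
\]
and define $F$ in the same way from $B$ and $q$. By Lemma~\ref{lem:signal}, these suprema can be restricted to a ball of radius $O_\pr(1)$, and the finite-dimensional distributions of $F_n$ converge to those of $F$.

\begin{lemma}\label{lem:upper}
For each fixed $p$, there is a random point $x_p$ with
\[
W(x_p)\le\kappa h+\Delta F_n(p)+o_\pr(\Delta).
\]
For $p=0$, it satisfies $\norm{x_0}=O_\pr(n^{-1/2})$.
\end{lemma}

\begin{proof}
Suppose that the median of the numbers $\zeta_i(u)+w_i$ is at least $m_n(u)+g$, where $0\le g\le Ch$. At least $n/2$ of them then reach that level. By \eqref{eq:count}, for $0<s<g$, at least $nf(g-s)-o_\pr(n\Delta)$ of the $w_i$ exceed $s$. Integrating against $2s\,\mathrm ds$ gives
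\[
\abs w^2\ge nf(g-o_\pr(\Delta))_+^3/3.
\]
For a large fixed $C$, the value $g=Ch$ is thus excluded by \eqref{eq:budget}. The same argument applies to downward displacements. By \eqref{eq:budget} and concavity, every admissible direction satisfies
\[
\abs{\widehat m(v)-m_n(u)}\le\kappa h-\Delta q_n(u)+o_\pr(\Delta).
\]
Take $z=0$, $\tilde y=h\delta p$ and $y_1=m_n(0)+\Delta t$, with $t=O_\pr(1)$. As $\abs{y_1}(1-a_1(u))\le\abs{y_1}\delta^2\abs u^2$,
\[
m_n(u)-\inner{y,a(u)}=\Delta\bigl(B_n(u)-\inner{p,u}-t+o_\pr(1)\abs u^2\bigr).
\]
Choose $t$ to be half the difference of the two suprema in $F_n(p)$. The resulting bounds on $W_+$ and $W_-$ are both as claimed.
\end{proof}

The main step is a lower bound that is uniform in the $(n+1)$-dimensional coordinate $z$. We obtain it by averaging over $u$. Different values of $u$ move mostly different observations, so a single $z$ cannot offset them all. For a ball $U\subset\R^{k-1}$, let $u_U$ be its center and $\ave_U$ the Lebesgue average over it.

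\begin{lemma}\label{lem:lower}
Fix a ball $U$ of radius $\gamma>0$. There are random variables $V_U\ge0$ with $\limsup_n\E V_U^2\le C/\gamma$, where $C$ does not depend on $U$, such that the following holds. For each fixed $\eta\ge0$, uniformly in $\norm x\le n^{-2/5}$,
\begin{align*}
W_\pm(x)\ge{}&\kappa h\pm(m_n(0)-y_1)+\Delta\ave_U(\pm B_n-q_n)\\
&\mp\delta\inner{\tilde y,u_U}+(\eta/2-\kappa V_U)\,\delta\abs z-\mathcal E_n.
\end{align*}
Here $\mathcal E_n=O_\pr(\Delta)$ if $\eta>0$, and $\mathcal E_n=o_\pr(\Delta)$ if $\eta=0$.
\end{lemma}

\begin{proof}
Call an index $i\in\set{1,\dots,n}$ \emph{central at $u$} if $\abs{\zeta_i(u)}\le(\kappa+2)h$. Let $\pi_i$ be the fraction of $u\in U$ at which $i$ is central, and put $V_U^2=\delta^4\sum_i\pi_i^2$. For large $n$ and distinct $u,u'\in U$, the joint density of $(\zeta_i(u),\zeta_i(u'))$ is at most $C/(\delta\abs{u-u'})$. Since $k-1\ge2$, the function $1/\abs{u-u'}$ is integrable, and
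\[
\E V_U^2\le C\delta^3nh^2\ave_{U\times U}\abs{u-u'}^{-1}\le C/\gamma.
\]

We prove the bound for $W_+$; the other follows by reflecting the data and $x$. Let $\bar z$ be a unit vector with $z=\abs z\bar z$. Put $I=\emptyset$ if $\eta=0$, and otherwise put
\[
I=\set{1\le i\le n:\abs{\bar z_i}>\delta^2/\eta\ \text{ or }\ \pi_i>1/2}.
\]
Then $\abs I\le(\eta^2+4V_U^2)n\Delta$, whatever $x$ is. By \eqref{eq:count}, there is $\Delta'=\abs I/(nf)+o_\pr(\Delta)$ such that, for every $u$, more than $n/2$ indices outside $I$ satisfy $\zeta_i(u)\ge m_n(u)-\Delta'$. Call these indices \emph{selected at $u$}.

We construct $w(u)=w'(u)-\eta\delta\,w''(u)$. For a height $g(u)$ specified below, let
\[
w_i'(u)=(m_n(u)+g(u)-\zeta_i(u))_+
\]
for selected $i$, and let all other coordinates of $w'(u)$ be zero. Let $w_i''(u)=0$ if $i\notin I$ is central at $u$, and let $w_i''(u)=\bar z_i$ otherwise, including for $i=0$.

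Integrating \eqref{eq:count} as in the preceding proof gives $\abs{w'(u)}^2\le nf(g(u)+\Delta'+o_\pr(\Delta))^3/3$. We can therefore take
\[
g(u)=\kappa h-\Delta q_n(u)-\frac{\kappa\eta^2}{3\rho_0}\Delta-\Delta'-o_\pr(\Delta),
\]
with a non-negative last error term, in such a way that $\abs{w'(u)}^2+\eta^2\delta^2$ is below $\rho(u)$ by the required margin for all $u\in U$. With probability tending to one, $0\le w_i'(u)\le\kappa h$, and $w'(u)$ is supported on central indices outside $I$. Thus $w'(u)$ and $w''(u)$ have disjoint supports, and $(u,w(u))$ comes from an admissible direction.

Every selected index satisfies $\zeta_i(u)+w_i(u)\ge m_n(u)+g(u)$. For a central index, this holds by construction. For any other selected index, $\zeta_i(u)>(\kappa+2)h$ and $\abs{w_i(u)}\le\delta^3=h$. The median in this direction is therefore at least $m_n(u)+g(u)$, and
\[
W_+(x)\ge\ave_U\bigl\{m_n(u)+g(u)-\inner{y,a(u)}-\inner{z,w(u)}\bigr\}.
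\]
It remains to evaluate this average. We have
\[
\abs{\ave_Uw'}\le\kappa h\Bigl(\sum_i\pi_i^2\Bigr)^{1/2}=\kappa\delta V_U.
\]
If $\eta>0$, each coordinate of $\bar z$ is retained in $w''(u)$ for at least half of $U$, so $\ave_U\inner{\bar z,w''}\ge1/2$. Finally, $\ave_U\inner{y,a(u)}=y_1+\delta\inner{\tilde y,u_U}+O(\delta^2n^{-2/5})$, and the last error is $o(\Delta)$. Substitution completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:noise}}]
Fix $\varepsilon>0$.

\emph{Upper bound.} Consider the $2(k-1)$ unit balls $U$ centered at $\pm\eta e_j$, $j=2,\dots,k$. The bound on $\E V_U^2$ does not depend on the center. We can thus fix $\eta\ge1$ such that, for large $n$, all these balls satisfy $\eta/2-\kappa V_U\ge1$ with probability at least $1-\varepsilon$.

Given $x$, use Lemma~\ref{lem:lower} with the sign of $m_n(0)-y_1$. Choose the ball for which the term in $\tilde y$ equals $\eta\delta\max_{j\ge2}\abs{y_j}$. Since $\delta\abs{m_n(0)}=o_\pr(\Delta)$, on the above event we get
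\[
W(x)\ge\kappa h+c\,\delta\norm x-O_\pr(\Delta),\qquad\norm x\le n^{-2/5}.
\]
On the other hand, Lemma~\ref{lem:upper} gives $W(x_0)\le\kappa h+O_\pr(\Delta)$ with $\norm{x_0}=o_\pr(h\delta)$. By \eqref{eq:GW}, for a large fixed $K$ and all large $n$, with probability at least $1-2\varepsilon$ the point $x_0$ lies inside the sphere $\norm x=Kh\delta$, and $\Gn>\Gn(x_0)$ on that sphere. Since $\Gn$ is convex, all its minimizers lie inside. Hence $R_n^+\le Kn^{-4/9}$.

\emph{Lower bound.} Almost surely, each of the processes $\pm B-q$ tends to $-\infty$ at infinity and has a unique maximizer $u_\pm$ \citep[Lemma~2.6]{KP1990}. Both maxima are positive, since the restriction of $B$ to a ray is a multiple of a standard Brownian motion. Thus $B(u_+)>0>B(u_-)$, and $u_+\ne u_-$. The convex function $F$ is differentiable at zero, with gradient $(u_--u_+)/2\ne0$. It follows that $\inf_pF(p)<F(0)$ almost surely.

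By continuity of $F$ and $B$, there are $c>0$, a finite set $\mathcal P\subset\R^{k-1}$ and a finite family $\mathcal U$ of balls such that
\[
\min_{p\in\mathcal P}F(p)+2c<\frac12\sum_\pm\max_{U\in\mathcal U}\ave_U(\pm B-q)
\]
with probability greater than $1-\varepsilon$. By Lemma~\ref{lem:signal}, the same holds for $F_n$, $B_n$ and $q_n$ when $n$ is large. On that event, apply Lemma~\ref{lem:lower} with $\eta=0$ and use $W\ge(W_++W_-)/2$. Together with Lemma~\ref{lem:upper}, this gives
\[
W(x)\ge\min_{p\in\mathcal P}W(x_p)+2c\Delta-O_\pr(1)\,\delta\norm x-o_\pr(\Delta),\qquad\norm x\le n^{-2/5}.
\]
For a large fixed $K$ and all large $n$, with probability at least $1-2\varepsilon$, every $x$ with $\norm x\le h\delta/K$ therefore has $W(x)\ge\min_pW(x_p)+c\Delta$. Since $\min_pW(x_p)=O_\pr(h)$ and $hn^{-1/4}=o(\Delta)$, the relative error in \eqref{eq:GW} cannot close this gap. No such $x$ minimizes $\Gn$, so $R_n^-\ge K^{-1}n^{-4/9}$. As $\varepsilon$ is arbitrary, the theorem follows.
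\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
Start with $\lambda_1>\beta^2/b^2$ and $\lambda_2=\lambda_3=\lambda_1/2$. We append finite blocks of equal eigenvalues, the $l$th block having sum $2^{-l}$. Suppose that the blocks before the $l$th have been chosen, and let $k$ be the number of eigenvalues fixed so far. The remaining ones will have sum $2^{1-l}$.

Theorem~\ref{thm:noise} applies to every sequence of continuations that have this sum and whose largest eigenvalue is at most $n^{-3/2}$. Hence $\pr(R_n^-\ge c_nn^{-4/9})\to1$ uniformly over such continuations. Choose $n_l>n_{l-1}$ at which this probability exceeds $1-1/l$ for all of them. Then make the $l$th block so long that its eigenvalue is smaller than $n_l^{-3/2}$ and than all preceding eigenvalues.

The resulting sequence is positive and summable, and defines a law satisfying \ref{G}. For each $l$, it is one of the continuations considered at $n_l$, which proves the claim.
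\end{proof}

\section{Proofs for Section 4}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:remedy}}]
By symmetrization and contraction,
\[
\E\sup_{\norm v\le1/\beta,\,\abs t\le1}\abs{(\Pn-P)\tanh(\inner{X,v}-t)}\le C\bigl(1+\sqrt{\operatorname{tr}\Sigma}/\beta\bigr)n^{-1/2}.
\]
The function $t\mapsto\E\tanh(\inner{X,v}-t)$ vanishes at zero. Its derivative is at most $-c$ on $[-1,1]$, uniformly in $\norm v\le1/\beta$, because $\sigma(v)$ is bounded. The root of its strictly decreasing empirical version is therefore $O_\pr(n^{-1/2})$, uniformly in $v$. Applying this to $v/\widehat s(v)$ with $v\in\Vn$ gives $\sup_{v\in\Vn}|\widehat\ell(v)|=O_\pr(n^{-1/2})$. The proof of \ref{B2} is unchanged when $\widehat\ell$ replaces $\widehat m$, and gives the result.
\end{proof}

\end{document}
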